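# Small IP Formulations of Knapsack May Need Large Coefficients: A Counting Proof

Claude

*Autonomous unpublished manuscript*

## Abstract

Hojny proved that there are exponentially many knapsack sets for which every integer formulation in the original variables has exponentially many inequalities or an exponentially large coefficient. We prove this theorem by a single counting step. For a knapsack containing two copies of the weights $1,2,\dots,2^{k-1}$ and having capacity $2^k-1$, we list $2^k-1$ infeasible points. A valid inequality with integer coefficients of absolute value at most $\Delta$ cuts off at most $k\Delta$ of them. The same step gives an explicit bound for Hojny's own knapsack sets.

## 1 Introduction

Fix a dimension $n\ge 1$, and write $[r]:=\{1,\dots,r\}$. A *knapsack set* is a set $X=\{x\in\{0,1\}^n:\langle a,x\rangle\le\beta\}$ whose weights $a_1,\dots,a_n$ and capacity $\beta$ are positive integers. We call $\langle a,x\rangle$ the *weight* of $x$. A system $Cx\le d$ with $C\in\mathbb Z^{m\times n}$ and $d\in\mathbb Z^m$ is an *integer formulation* of $X$ if its solutions in $\mathbb Z^n$ are exactly the points of $X$. In particular, there are no auxiliary variables. By the *coefficients* of a system or an inequality we mean those on the left-hand side. An inequality is *valid* for $X$ if all points of $X$ satisfy it, and it *cuts off* the points that violate it.

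Either the number of inequalities or the size of the coefficients can be kept small. The knapsack inequality and the box constraints form a system of $2n+1$ inequalities. Alternatively, coefficients $\pm1$ suffice to cut off the infeasible binary points one at a time. Hojny [4] showed that one cannot always have both.

**Theorem 1** (Hojny [4, Theorem 1]). *There are $2^{\Omega(n)}$ knapsack sets in $\{0,1\}^n$ with the following property: each of their integer formulations has $2^{\Omega(n)}$ inequalities or a coefficient of absolute value $2^{\Omega(n)}$.*

The proof in [4] uses seven lemmas and a proposition. It classifies the minimal covers of a recursively defined knapsack and controls the signs of the coefficients in a valid inequality. It then proves two different doubling estimates for these coefficients and combines them in a case distinction.

The purpose of this note is to prove Theorem 1 without any of these steps. We order a list of infeasible points so that, along those cut off by one valid inequality, a fixed partial sum of that inequality strictly increases. Since this sum is a bounded integer, the inequality cuts off only few of the points. The argument gives $2^{\Omega(n^2)}$ knapsack sets. It also proves the parameterized form of the theorem, [4, Theorem 3], without its hypothesis $n\in 2^{o(k)}$. We do not revisit the separate result of [4] on stable sets.

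The ingredients have precedents. Our knapsack is a padded version of the simplest member of Hojny's family, and comparing a point that is cut off with a feasible counterpart is also the basic step in [4]. Up to complementing variables, the unpadded knapsack is the comparison function of two binary numbers. Siu and Bruck [9] showed that this function needs exponential coefficients when it is described by a single inequality. Our count adapts the textbook fooling-set argument for comparison, see [8]. We combine it with the standard observation that a partial sum of a threshold gate with small weights takes few values, which underlies the use of communication complexity for threshold circuits, see, e.g., [2]. Neither idea is new. Our contribution is to turn them into a direct proof of Theorem 1, which we have not seen elsewhere. The proof relies on no cited result.

Among related lower bounds, the closest concern monotone majority circuits. Hofmeister [3] proved that such circuits of depth two need size $2^{\Omega(\sqrt k)}$ to decide whether two $k$-bit numbers sum to at least $2^k$. Chen, Oliveira, and Servedio [1] extended this to every constant depth, using more summands. They also showed that the order $\sqrt k$ in Hofmeister's exponent is optimal, so the linear exponent of Theorem 1 is not available for this function in that model. For integer formulations, lower bounds on the number of inequalities with unrestricted coefficients are given in [7], and the coefficients of strong formulations are studied in [5].

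## 2 Inequalities with Small Coefficients Cut Off Few Points

This section contains the complete proof of Theorem 1.

**The strategy** We prove the following explicit statement.

**Theorem 2.** *For every integer $k$ with $1\le k\le n/2$, there are $(2^k-1)^{n-2k}$ distinct knapsack sets in $\{0,1\}^n$ with the following property. If an integer formulation of one of them has $m$ inequalities and coefficients of absolute value at most $\Delta$, then*

$$m\Delta\ \ge\ \frac{2^k-1}{k}.$$

For each set we list $2^k-1$ infeasible points and show that one inequality of the formulation cuts off at most $k\Delta$ of them.

**The construction** Put $\beta:=2^k-1$ and $w:=(1,2,4,\dots,2^{k-1})$. For $a\in[\beta]^{n-2k}$, define

$$X_a:=\bigl\{(x,y,z)\in\{0,1\}^k\times\{0,1\}^k\times\{0,1\}^{n-2k}:\ \langle w,x\rangle+\langle w,y\rangle+\langle a,z\rangle\le\beta\bigr\}.$$

The variables $z$ serve only to produce many different sets, and they are absent if $n=2k$.

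For $s\in\{0,\dots,\beta\}$, let $b(s)\in\{0,1\}^k$ be the vector of binary digits of $s$, so that $\langle w,b(s)\rangle=s$. The points

$$p^t:=\bigl(b(t),\ b(\beta+1-t),\ 0\bigr),\qquad t\in[\beta],$$

have weight $\beta+1$ and therefore lie outside $X_a$.

**A bound on the number of points cut off** The next lemma is the whole counting argument.

**Lemma 3.** *A valid inequality for $X_a$ with integer coefficients of absolute value at most $\Delta$ cuts off at most $k\Delta$ of the points $p^1,\dots,p^\beta$.*

*Proof.* Let $c\in\mathbb Z^k$ be the vector of coefficients of $x$ in the inequality, and put $f(s):=\langle c,b(s)\rangle$. Suppose that $p^t$ is cut off, and let $0\le s<t$. Replacing the first block $b(t)$ of $p^t$ by $b(s)$ lowers the weight to at most $\beta$. The new point lies in $X_a$, so it satisfies the inequality that $p^t$ violates. Since only $x$ has changed, $f(s)<f(t)$.

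Hence, if $p^{t_1},\dots,p^{t_r}$ are cut off and $t_1<\dots<t_r$, then

$$0=f(0)<f(t_1)<\dots<f(t_r)\le k\Delta.$$

The values of $f$ are integers, so $r\le k\Delta$. $\square$

*Proof of Theorem 2.* Each of the $\beta$ points $p^t$ is cut off by one of the $m$ inequalities in a formulation of $X_a$. Lemma 3 thus gives $\beta\le mk\Delta$.

The $\beta^{n-2k}$ sets $X_a$ are distinct because $X_a$ determines $a$. Indeed, if $e_i$ is the $i$-th unit vector, then $\beta-a_i$ is the largest $s$ with $(b(s),0,e_i)\in X_a$. $\square$

*Proof of Theorem 1.* For $n\ge6$, apply Theorem 2 with $k=\lfloor n/3\rfloor$. The number of sets is at least $2^{(k-1)k}\in2^{\Omega(n^2)}$, and each of their integer formulations satisfies

$$\max\{m,\Delta\}\ \ge\ \sqrt{(2^k-1)/k}\ \in\ 2^{\Omega(n)}.\qquad\square$$

**Remark 4.** The parameterized statement [4, Theorem 3] assumes $k\le n/2$ and $n\in2^{o(k)}$. It provides $\binom{n-k-1}{k-1}$ knapsack sets whose formulations satisfy $\max\{m,\Delta\}\in2^{\Omega(k)}$. This binomial coefficient counts the multisets of size $n-2k$ with elements in $[k]$, so it is at most $k^{n-2k}\le(2^k-1)^{n-2k}$. Theorem 2 therefore implies that statement, and the assumption $n\in2^{o(k)}$ is not needed.

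## 3 The Same Count Applies to Hojny's Knapsack Sets

This section is not needed for Theorem 1. It shows that the short proof also covers the particular sets of [4], which are of interest in symmetry handling.

**The construction** We restate the definition from [4]. Split the $n$ items into consecutive blocks of sizes $n_1,\dots,n_k\ge2$. Block $j$ consists of $n_j-1$ *light* items of weight $\ell_j$ and one *heavy* item of weight $h_j$, where

$$h_j=(n_j-1)\ell_j\quad(j\in[k]),\qquad \ell_k=1,\qquad \ell_j=n_{j+1}h_{j+1}\quad(j\in[k-1]).$$

Let $X$ be the knapsack set with these weights and capacity $H:=h_1+\dots+h_k$.

**A lower bound for the formulations** The $k$ heavy items now play the role of the block $x$ in Lemma 3.

**Proposition 5.** *If an integer formulation of $X$ has $m$ inequalities and coefficients of absolute value at most $\Delta$, then $m\Delta\ge2^{k-1}/k$.*

*Proof.* From each block $j<k$, select either the heavy item or all light items. Both choices have weight $h_j$. From block $k$, select the heavy item and the first light item. This gives $2^{k-1}$ points of weight $H+1$.

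Call the total weight of the heavy items in a point its *heavy weight*. Since $h_j\ge2h_{j+1}$ for $j<k$, each $h_j$ exceeds the sum of all later ones. Our points therefore have distinct positive heavy weights, and we sort them by increasing heavy weight.

Fix an inequality of the formulation, and let $f$ be the part of its left-hand side that involves the heavy items. Suppose that it cuts off one of our points. Replacing the heavy items of that point by any set of heavy items of smaller total weight, possibly the empty set, gives a point of $X$. This replacement must therefore decrease $f$. So the values of $f$ on the points that are cut off are strictly increasing positive integers, none larger than $k\Delta$. Each of the $2^{k-1}$ points is cut off by some inequality, whence $2^{k-1}\le mk\Delta$. $\square$

**Remark 6.** Complementing variables changes neither $m$ nor $\Delta$. Proposition 5 thus carries over to the vertex sets of the symresacks described in [4, Remark 13]. For $n=2k$, complementing $y$ turns the knapsack inequality of Section 2 into $\langle w,x\rangle\le\langle w,y\rangle$. Up to the order of the variables, its binary solutions are the vertices of the orbisack studied in [6]. Every integer formulation of this vertex set therefore satisfies $m\Delta\ge(2^k-1)/k$.

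Finally, the count loses little. The knapsack inequality of $X_a$ and the box constraints form an integer formulation with $m=2n+1$ and $\Delta\le2^k-1$. For the sets $X_a$, the bound on $m\Delta$ in Theorem 2 is thus best possible up to a factor of at most $(2n+1)k$.

## References

[1] X. CHEN, I. C. OLIVEIRA, AND R. A. SERVEDIO, *Addition is exponentially harder than counting for shallow monotone circuits*, arXiv:1508.03061, 2015.

[2] M. GOLDMANN, J. HÅSTAD, AND A. RAZBOROV, *Majority gates vs. general weighted threshold gates*, Computational Complexity, 2 (1992), pp. 277–300.

[3] T. HOFMEISTER, *The power of negative thinking in constructing threshold circuits for addition*, in Proceedings of the Seventh Annual Structure in Complexity Theory Conference, IEEE, 1992, pp. 20–26.

[4] C. HOJNY, *Polynomial size IP formulations of knapsack may require exponentially large coefficients*, Operations Research Letters, 48 (2020), pp. 612–618. Statement numbers and our description of the proof refer to the preprint of November 14, 2019.

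[5] C. HOJNY, *Strong IP formulations need large coefficients*, Discrete Optimization, 39 (2021), 100624.

[6] V. KAIBEL AND A. LOOS, *Finding descriptions of polytopes via extended formulations and liftings*, Preprint 11-28, Otto-von-Guericke-Universität Magdeburg, 2011.

[7] V. KAIBEL AND S. WELTGE, *Lower bounds on the sizes of integer programs without additional variables*, Mathematical Programming, 154 (2015), pp. 407–425.

[8] E. KUSHILEVITZ AND N. NISAN, *Communication Complexity*, Cambridge University Press, Cambridge, 1997.

[9] K.-Y. SIU AND J. BRUCK, *On the power of threshold circuits with small weights*, SIAM Journal on Discrete Mathematics, 4 (1991), pp. 423–435.
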